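# Exact Purification Time and Dyson Brownian Motion in the Continuously Monitored SYK Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Majorana fermions in a sector of fixed parity. All products of $q$ of them are weakly and continuously measured, with $q\ge4$ even and fixed, and a Brownian SYK Hamiltonian of any fixed relative strength may act as well. Outcomes follow Born's rule. We prove, without replica continuation, that purification takes a time $t_*=e^{\sigma N+o(N)}$, and we obtain $\sigma$ as an explicit integral. For $q=4$ and no Hamiltonian, $t_*=3^{N/4+o(N)}$. On the scale $t_*$, the leading eigenvalues of the density matrix have asymptotically the same joint law as in the Dyson Brownian motion model of Gerbino, Le Doussal, Giachetti and De Luca, where a fully random matrix is measured. This holds for perfect measurements and for dephasing rates of order $1/t_*$. The Dyson index is $2$ and the initial state is arbitrary, unless there is no Hamiltonian and $4$ divides both $q$ and $N$. In that case the index is $1$ or $4$, according to $N$ modulo $8$, and we require a time-reversal invariant initial state.

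## 1. Introduction

A monitored many-body system can hide information from the observer for a very long time. On the weakly measured side of a measurement-induced phase transition [1], a mixed state is expected to purify only after a time exponential in the volume [2,3]. Two questions then arise: what is the exponential rate, and how does the spectrum of the density matrix evolve on that time scale?

Gerbino, Le Doussal, Giachetti and De Luca [4] addressed the second question with a toy model, in which a new GUE matrix is measured at each instant. The eigenvalues then perform a Dyson Brownian motion, which they solved for perfect measurements and studied in the presence of dephasing; see also [5]. De Luca, Liu, Nahum and Zhou [6] argued with replicas that this behavior is universal, also for few-body dynamics, and that only the purification time depends on the model. Real and Clifford dynamics have since been studied in [7,8]. For independent unitarily invariant matrices, the corresponding universality is a theorem of Ahn [9]. His method rests on invariance under all rotations of the Hilbert space, which few-body dynamics lacks.

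The standard few-body models in which one can compute are Brownian circuits and the Sachdev–Ye–Kitaev (SYK) model. Their monitored versions have been analyzed with replicated saddle points, and the purification time appears there as a tunneling time [10,11]. Born's rule, however, corresponds to the limit of one replica, and this limit can differ qualitatively from every integer number of replicas [12].

In this paper we answer both questions for the SYK model with continuously measured $q$-body terms. We compute the exponential rate under Born's rule, and we show that the model of [4], with its dephasing term, describes the scaling limit.

Born's weights cannot be neglected over an exponential time, so we cut time into windows. A window is long enough for the two-replica dynamics to relax, and short enough for the weight to stay close to one except with superexponentially small probability. The spectrum is that of a matrix martingale, so second moments suffice to identify its limit.

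## 2. Preliminaries on Majorana Strings

Let $N$ be even and $\{\chi_i,\chi_j\}=2\delta_{ij}$. To a set $A\subset\{1,\dots,N\}$ of even cardinality we associate the Hermitian string $Q_A=i^{|A|/2}\prod_{j\in A}\chi_j$. Two strings commute when their overlap is even and anticommute otherwise. We work in one parity sector, of dimension $n=2^{N/2-1}$. There $Q_{A^c}=\pm Q_A$, and strings are otherwise orthogonal. As labels, strings that differ by a phase are identified.

Fix an even $q\ge4$, let $\mathcal P=\{Q_A:|A|=q\}$, and set
$$\mu=\binom Nq^{-1},\qquad \mathcal E\rho=\mu\sum_{P\in\mathcal P}P\rho P,\qquad \Delta=N^{-q/2},\qquad T=N^{9/8}.$$
Note that $\Delta T\to0$. We write $\langle P\rangle=\operatorname{tr}\rho P$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. Constants $c,C>0$ and $o(1)$ terms may depend on fixed parameters, but are uniform in the state.

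**Lemma 1.** For each $r$ and every operator $X$,
$$\sum_{P_1,\dots,P_r\in\mathcal P}|\operatorname{tr}XP_1\cdots P_r|^2\le C_rN^{rq/2}\|X\|_1^2 .$$

This is a form of the known bound on the fermionic commutation index [13]. Appendix A gives a short proof. Applying it to $\rho$ and to the matrix units of an eigenbasis of $\rho$, we obtain
$$\mu\sum_P\langle P\rangle^2+\mu\sum_P\operatorname{tr}(P\rho P\rho)+\|\mathcal E\rho\|_2\le C\Delta .\tag{1}$$

## 3. The Model

### 3.1 Monitored dynamics

The state obeys the stochastic Schrödinger equation
$$d\rho=(\Gamma+J+\varepsilon)(\mathcal E\rho-\rho)\,dt+\sqrt{\Gamma\mu}\sum_P\{P-\langle P\rangle,\rho\}\,dW_P-i\sqrt{J\mu}\sum_P[P,\rho]\,dB_P ,\tag{2}$$
with independent Wiener processes $W_P,B_P$. Here $\Gamma>0$ is the measurement rate, $J\ge0$ is the strength of the Brownian Hamiltonian, and $\varepsilon\in[0,1]$ is the rate of unread measurements. We choose the unit of time so that $\Gamma+J=\frac12$, and fix
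$$\theta=\frac{\Gamma-J}{\Gamma+J}\in(-1,1].$$
Passing to the usual extensive rates only rescales time by $N$.

Let $\tilde\rho_t$ solve the linear equation obtained by deleting $\langle P\rangle$ from (2). We denote its *unbiased* average over Wiener noise by $\mathbb E_0$, and the Born average by $\mathbb E$. By Girsanov's theorem,
$$\mathbb E\,F(\rho_t)=\mathbb E_0\big[Z_tF(\tilde\rho_t/Z_t)\big],\qquad Z_t=\operatorname{tr}\tilde\rho_t .$$
The quadratic variation of $\log Z_t$ grows at rate $4\Gamma\mu\sum_P\langle P\rangle^2\le C\Delta$. Hence for $t\le2T$ and any fixed real $r$,
$$\mathbb E_0Z_t^r=1+o(1).\tag{3}$$

For $\varepsilon=0$ we have $\tilde\rho_t=K_t\rho_0K_t^\dagger$ with a Kraus operator $K_t$. Put $V_t=K_t\sqrt{\rho_0/Z_t}$. The matrix $M_t=V_t^\dagger V_t$ has the same spectrum as $\rho_t=V_tV_t^\dagger$, and under Born's rule it is a martingale [14]:
$$dM_t=2\sqrt{\Gamma\mu}\sum_PV_t^\dagger(P-\langle P\rangle)V_t\,dW_P,\qquad \|dM_t\|_2^2\le C\Delta\,dt .\tag{4}$$

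### 3.2 Symmetry classes and the Dyson model

Set $d=4$ if $J=0$ and $4\mid q$, and $d=2$ otherwise. Let $\mathcal B$ be the set of distinct strings $Q_A$ with $|A|$ divisible by $d$. The *size* of $Q\in\mathcal B$ is the least such $|A|$ representing it. Let $\mathcal V$ be the real span of $\mathcal B$.

Unless $d=4$ and $4\mid N$, the space $\mathcal V$ contains all Hermitian matrices, and we set $\beta=2$. In the remaining cases it is the Hermitian part of the real even Clifford algebra. It consists of the real symmetric matrices for $N\equiv0\pmod 8$, where $\beta=1$, and of the quaternionic Hermitian matrices for $N\equiv4\pmod8$, where $\beta=4$. This is the periodicity known from SYK level statistics [15].

The dynamics preserves $\mathcal V$, and all states below lie in $\mathcal V$. For $X\in\mathcal V$,
$$\frac1n\sum_{Q\in\mathcal B}(\operatorname{tr}QX)^2=\operatorname{tr}X^2,\qquad \frac1n\sum_{Q\in\mathcal B}QXQ=\begin{cases}\frac12(\operatorname{tr}X+X),&\beta=1,\\ \operatorname{tr}X,&\beta=2,\\ \frac12(\operatorname{tr}X-X),&\beta=4.\end{cases}\tag{5}$$

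The *Dyson model* monitors a Gaussian random element of $\mathcal V$:
$$d\rho^{\rm D}=\Big[\frac1{4n}\sum_{Q\in\mathcal B}(Q\rho^{\rm D}Q-\rho^{\rm D})+x\Big(\frac{\mathbb 1}n-\rho^{\rm D}\Big)\Big]d\tau+\frac1{2\sqrt n}\sum_{Q\in\mathcal B}\{Q-\langle Q\rangle,\rho^{\rm D}\}\,dW_Q .\tag{6}$$
For $\beta=2$ this is the model of [4]. In their notation $\tau=4\gamma t$, and their dephasing parameter equals $4x/n$.

### 3.3 Results

For $0<y<1$ let $\phi(y)$ be the unique positive solution of
$$y^q+(1-y^2)^{q/2}\big(\cosh^q\phi+\theta\sinh^q\phi\big)=1,\qquad\text{and set}\quad \sigma=\frac12\int_0^1\phi(y)\,dy .\tag{7}$$
At $\theta=-1$ the solution would be $\operatorname{artanh}y$, so $0<\sigma<\frac12\log2$. The time $t_*$ is defined in Eq. (10) below, through the top eigenvector of an explicit matrix of order at most $N$.

**Theorem 1 (purification time).** Fix an even $q\ge4$ and $\theta\in(-1,1]$. As $N\to\infty$ through even integers,
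$$t_*=e^{\sigma N+o(N)}.$$
If $\varepsilon=0$ and $\rho_0=\mathbb 1/n$, then $\mathbb E\operatorname{tr}\rho_t^2=e^{o(N)}\,t/t_*$ uniformly for $N^2\le t\le t_*$. Under the same assumptions, the von Neumann entropy satisfies $\mathbb E\,S(\rho_t)\ge\sigma N-\log(1+t)-o(N)$ for all $t\ge0$.

Let $\lambda(\rho)$ be the ordered spectrum, viewed in the compact space $\nabla=\{\lambda_1\ge\lambda_2\ge\dots\ge0,\ \sum\lambda_i\le1\}$. On $\nabla$, coordinatewise convergence coincides with $\ell^2$ convergence.

**Theorem 2 (scaling limit).** Let $q,\theta$ be as above, fix $x\ge0$, and put $\varepsilon=x/t_*$. For fixed $\tau_1,\dots,\tau_m\ge0$ and continuous $F:\nabla^m\to\mathbb R$,
$$\sup_{\rho_0}\Big|\mathbb E\,F\big(\lambda(\rho_{\tau_1t_*}),\dots,\lambda(\rho_{\tau_mt_*})\big)-\mathbb E\,F\big(\lambda(\rho^{\rm D}_{\tau_1}),\dots,\lambda(\rho^{\rm D}_{\tau_m})\big)\Big|\longrightarrow0 .$$
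Both processes start from $\rho_0$, which ranges over all density matrices in $\mathcal V$.

For example, let $\beta=2$ and $x=0$, and let $\rho_0$ be maximally mixed on any subspace of fixed dimension $r$. Zero eigenvalues decouple in (6), so the finite-size solution of [4] applies. The limit spectrum is $e^{w_i}/\sum_je^{w_j}$, where $w\in\mathbb R^r$ has density proportional to
$$\Big(\sum_ie^{w_i}\Big)\,e^{-\sum_iw_i^2/2\tau}\prod_{i<j}(w_i-w_j)\sinh\frac{w_i-w_j}2 .$$

### 3.4 The $q=4$ case

For $q=4$ and $J=0$, Eq. (7) gives $\sinh2\phi=2y/\sqrt{1-y^2}$. An integration by parts yields
$$\sigma=\frac12\int_0^1\frac{dy}{(1+y)\sqrt{1+3y^2}}=\frac{\log3}4,\qquad t_*=3^{N/4+o(N)} .$$
This is exponentially shorter than the dimension $n\asymp4^{N/4}$. The same action governs the tunneling of a large spin in a cubic crystal field [16], for a reason that will be clear from Eq. (9).

## 4. Exact Results for the Unbiased Ensemble

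Throughout this section $\varepsilon=0$.

### 4.1 Two-replica dynamics

For $X\in\mathcal V$ put $\tilde X_t=K_tXK_t^\dagger$ and $w_t(Q)=\mathbb E_0(\operatorname{tr}Q\tilde X_t)^2$. Write $PQ=\zeta_{PQ}QP$. Itô's formula gives $\dot w=Hw$, where
$$(Hw)(Q)=\mu\sum_P\big[(\zeta_{PQ}-1)\,w(Q)+(1+\theta\zeta_{PQ})\,w(PQ)\big].\tag{8}$$
Terms with $PQ\notin\mathcal B$ have coefficient zero. The operator $H$ is symmetric on $\ell^2(\mathcal B)$ and has nonnegative off-diagonal entries.

On functions of the size, $H$ is a spin Hamiltonian, as in the unitary Brownian SYK model [17]. To see this, pull such a function back to the subsets of cardinality divisible by $d$ and extend it by zero. This gives a symmetric vector of $N$ qubits. Let $S_1,S_2,S_3$ be the averages over sites of the three Pauli matrices, so that $S_3=1-2|A|/N$. Then
$$H=\mathsf k(S_3)+\mathsf k(S_1)+(-1)^{q/2}\theta\,\mathsf k(S_2)-1,\qquad S_1^2+S_2^2+S_3^2=1+\tfrac2N ,\tag{9}$$
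where the Krawtchouk polynomial $\mathsf k$ is defined by $\mathsf k(1-2|A|/N)=\mu\sum_P\zeta_{PQ_A}$.

Let $e$ be the indicator of the identity string. Let $L$ be the restriction of $H$ to $\mathcal B\setminus\{\mathbb 1\}$, and let $b=He=(1+\theta)\mu\,1_{\mathcal P}$.

The operator $L$ connects sizes $s$ and $s+q$, and it connects $s$ and $s\pm d$ whenever $q\le s\le N-q$, as long as both are nonzero sizes. So it is irreducible on sizes, and sizes at bounded distance are joined by a bounded number of steps. Denote its eigenvalues on functions of the size by $E_1>E_2\ge\cdots$, and its positive unit eigenvector by $u$.

**Lemma 2.** We have $|E_1|\le C\Delta$ and $E_1-E_j\ge cj/N$ for $j\ge2$. Moreover $\langle u,1\rangle=(1+o(1))|\mathcal B|^{1/2}$, and $L1\ge-C\Delta$ pointwise.

The proof is in Appendix B. We define
$$\frac1{t_*}=\frac{n\langle u,b\rangle}{\langle u,1\rangle},\qquad h=\frac T{t_*}.\tag{10}$$
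Since $|\mathcal B|\asymp n^2$ and $\langle u,b\rangle=(1+\theta)u(q)$, we have $1/t_*\asymp u(q)$.

### 4.2 A Markov chain for the size

Let $\nu_s$ count the strings of size $s$, and let $L(s,s')$ be the matrix of $L$ on functions of the size. The operator $u^{-1}(L-E_1)u$ generates a reversible chain with stationary law $\pi(s)=\nu_su(s)^2$ and transition probabilities $\mathsf p_t$.

Its jumps have length at most $q$, and its total jump rate is $E_1-L(s,s)\le3$. The rates of $s\to s'$ and $s'\to s$ have product $L(s,s')L(s',s)$. Hence every nonzero rate is at least $N^{-C}$.

We use the following theorem of Aldous [18]: the total variation mixing time of a finite irreducible reversible chain in continuous time is at most a universal constant times the sum of the reciprocals of its nonzero relaxation rates. By Lemma 2 this sum is $O(N\log N)$. Therefore
$$\max_s\sum_{s'}|\mathsf p_t(s,s')-\pi(s')|\le Ce^{-ct/(N\log N)} .\tag{11}$$
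For $t\ge T/2$ this is smaller than every power of $1/N$.

**Lemma 3.** The following hold uniformly in $s$.

(a) $\langle u,1\rangle u(s)\ge1-o(1)$, and hence $\pi(s)\ge(1-o(1))\nu_s/|\mathcal B|$.

(b) $e^{tL}1\le(1+o(1))\langle u,1\rangle u$ for $t\le2T$, and $e^{TL}1=(1+o(1))\langle u,1\rangle u$.

(c) The function $g_t(s)=\mathsf p_t(q,s)/\pi(s)=\mathsf p_t(s,q)/\pi(q)$ satisfies
$$\int_T^{2T}g_t(s)\,dt=T+o(1)\int_0^{2T}g_t(s)\,dt .$$

*Proof.* By (11),
$$e^{TL}1(s)=e^{E_1T}u(s)\sum_{s'}\frac{\mathsf p_T(s,s')}{u(s')}=(1+o(1))\,u(s)\Big[\langle u,1\rangle+\frac{o(1)}{\min u}\Big].$$
The left side is at least $e^{-C\Delta T}$, because $L1\ge-C\Delta$. Evaluating at the minimum of $u$ gives (a), and then the equality in (b). Applying $e^{tL}$ to (a) gives the inequality in (b).

For (c), let $\mathcal C=\{s:|s-N/2|\le q\}$. By (a), $\pi\ge cN^{-1/2}$ at each point of $\mathcal C$.

Suppose $s\le N/2$. The chain started at $q$ lies in $\mathcal C$ at time $T$ with probability at least $cN^{-1/2}$, and on the way it passes within $2q$ of $s$. From there, with probability at least $N^{-C}$, it reaches $s$ in unit time and stays for a unit time. Thus $\int_0^{2T}\mathsf p_t(q,s)\,dt\ge N^{-C}$. Since $\int_T^{2T}|\mathsf p_t(q,s)-\pi(s)|\,dt$ is smaller than every power of $1/N$, (c) follows.

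Suppose $s>N/2$, which occurs only when $d=4$ and $4\nmid N$. The chain started at $s$ must visit $\mathcal C$ before $q$. By (a), $\pi(\{s'\le N/2\})\ge1/3$. Iterating (11), the probability of avoiding $\mathcal C$ until time $T/2$ is therefore smaller than every power of $1/N$. On $\mathcal C$ we have $g_t\le CN^{1/2}$ always, and $g_t=1+o(1)$ for $t\ge T/2$. The strong Markov property gives $g_t(s)=1+o(1)$ for $t\ge T$. ∎

**Lemma 4.** $u(q)=e^{-\sigma N+o(N)}$.

This tunneling estimate is proved in Appendix C. It gives the first assertion of Theorem 1, and shows that $h\to0$.

### 4.3 Growth of the second moment

The next statement has a *relative* error. This is essential, because all its terms may be exponentially small.

**Proposition 5.** Uniformly over traceless $X\in\mathcal V$, the increasing function $\Omega(t)=\mathbb E_0(\operatorname{tr}\tilde X_t)^2$ satisfies
$$\Omega(2T)-\Omega(T)=h\,\mathbb E_0\operatorname{tr}\tilde X_T^2+o(1)\,\Omega(2T).$$

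*Proof.* Put $\omega_t=e^{tH}e$. Then $\Omega(t)=\langle\omega_t,w_0\rangle$, where $w_0\ge0$ and $w_0(\mathbb 1)=0$. The function $\omega_t$ is $w_t$ for the initial state $\mathbb 1/n$. By (3) and (5), for $t\le2T$,
$$\omega_t(\mathbb 1)=\mathbb E_0Z_t^2=1+o(1),\qquad (e^{tH}1)(\mathbb 1)=\langle1,\omega_t\rangle=n\,\mathbb E_0\operatorname{tr}\tilde\rho_t^2\le2n .$$
Away from the identity, Duhamel's formula and positivity give
$$\omega_t=(1+o(1))\int_0^te^{rL}b\,dr=(1+o(1))\,\langle u,b\rangle\,u\int_0^tg_r\,dr .\tag{12}$$
Lemma 3(c) now yields
$$\Omega(2T)-\Omega(T)=T\langle u,b\rangle\langle u,w_0\rangle+o(1)\,\Omega(2T).$$
In particular the first term on the right is $O(\Omega(2T))$.

The same Duhamel formula gives $e^{TH}1=e^{TL}1+O(n)\,\omega_T$ away from the identity. By (5), (10) and Lemma 3(b),
$$h\,\mathbb E_0\operatorname{tr}\tilde X_T^2=\frac hn\langle e^{TH}1,w_0\rangle=(1+o(1))\,T\langle u,b\rangle\langle u,w_0\rangle+O(h)\,\Omega(T).$$
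Comparing the last two displays proves the claim. ∎

## 5. From the Unbiased Average to Born's Rule

Equation (3) is not enough to transfer Proposition 5 to the Born average, since events of probability $e^{-cN}$ could dominate it. For the dynamics with $\varepsilon=0$ started at $\rho$, define
$$\eta(\rho)=\sum_{t\in\{T,2T\}}\mathbb E\big[(1+Z_t)\,1\{|\log Z_t|>N^{-1/10}\}\big].$$

**Lemma 6.** For any initial state, any $\varepsilon\in[0,1]$ and all $t\ge T$, the solution of (2) satisfies $\mathbb E\,\eta(\rho_t)\le e^{-cN\log N}$ for large $N$.

*Proof.* Run (2) until time $t$, and continue with $\varepsilon=0$ for a time $2T$. Let
$$\mathcal Q=4\Gamma\mu\int_t^{t+2T}\sum_P\langle P\rangle^2\,dt'$$
be the quadratic variation of $\log Z$ over the last stretch. It suffices to show that
$$\mathbb P(\mathcal Q>N^{-5/4})\le e^{-cN\log N}.\tag{13}$$
Indeed, by the exponential martingale inequality, the event that $\mathcal Q\le N^{-5/4}$ and $|\log Z|>N^{-1/10}$ has probability at most $2\exp(-cN^{21/20})$. The factor $1+Z$ is then removed by Cauchy–Schwarz and (3).

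For $q\ge6$, (1) gives $\mathcal Q\le CTN^{-3}$ and (13) is immediate. For $q=4$ we must show that the dynamics avoids the states saturating (1). Consider the Gram matrix and its fourth moment,
$$G_{PP'}=\operatorname{tr}\rho PP',\qquad U=\operatorname{tr}G^4 .$$
The matrix $G$ is positive with unit diagonal. Lemma 1 gives $\|G\|_2\le CN^2$ for every state. For every Hermitian $F$,
$$\sum_P|\operatorname{tr}\rho PF|^2\le\|G\|\operatorname{tr}\rho F^2\le U^{1/4}\operatorname{tr}\rho F^2.\tag{14}$$
In particular $\sum_P\langle P\rangle^2\le U^{1/4}$.

*Drift of $U$.* The drift of $G$ is $-(\frac12+\varepsilon)\mu\sum_P(G-G^P)$, where $G^P$ is the conjugate of $G$ by the sign matrix $\operatorname{diag}(\zeta_{PP'})_{P'}$. The scalar inequality $(a^3-b^3)(a-b)\ge\frac34(a^2-b^2)^2$, inserted in the two spectral expansions, gives
$$\operatorname{tr}G^3(G-G^P)\ge\tfrac38\|G^2-(G^P)^2\|_2^2 .$$
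For $P'\ne P''$, a fraction at least $c/N$ of the $P$ anticommute with $P'P''$. Also $(G^2)_{PP}\le\|G\|$. Hence
$$\mu\sum_P\operatorname{tr}G^3(G-G^P)\ge\frac cN\Big(U-\sum_P(G^2)_{PP}^2\Big)\ge\frac cN\big(U-CN^4U^{1/4}\big).$$
Lemma 1 with $r\le3$ gives $\|dG\|_2^2\le CN^2dt$, so the Itô correction is at most $CN^2U^{1/2}$. By Young's inequality, the drift of $U$ is at most $-cU/N+CN^5$.

*Noise of $U$.* The martingale part of $dU$ is that of $4\operatorname{tr}(F\,d\rho)$, with $F=\sum_{P,P'}(G^3)_{P'P}PP'$. If $\rho'$ is any state and $G'$ its Gram matrix, then
$$0\le\operatorname{tr}\rho'F=\operatorname{tr}G^3G'\le CN^2U^{3/4}.$$
Thus $0\le F\le CN^2U^{3/4}$, while $\operatorname{tr}\rho F=U$. By (14), the quadratic variation of $U$ grows at rate at most
$$C\mu\,U^{1/4}\operatorname{tr}\rho F^2\le CN^{-2}U^2 .$$

Take $k=c_0N$ with $c_0$ small. Itô's formula for $U^k$ and Hölder's inequality give
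$$\frac d{dt}\|U\|_{L^k}\le-\frac cN\|U\|_{L^k}+CN^5 .$$
Initially $U\le CN^8$, so $\|U\|_{L^k}\le CN^6$ at all times beyond $T$. By Minkowski's inequality, $\|\mathcal Q\|_{L^{4k}}\le CTN^{-5/2}=CN^{-11/8}$. Markov's inequality gives (13). ∎

## 6. Dynamics of the Spectrum

### 6.1 The Dyson semigroup

Call a function of the state *regular* if it depends only on the spectrum and if, for each $r\ge0$, its $r$-th derivative is bounded independently of $N$. Derivatives are taken along traceless elements of $\mathcal V$ of unit Hilbert–Schmidt norm. Polynomials in the $p_k=\operatorname{tr}\rho^k$, $k\ge2$, are regular. We call them trace polynomials.

For $x=0$, the analogue of the martingale (4) in the Dyson model has covariance form
$$\Sigma_\rho(a)=\big\|\sqrt\rho\,(a-\operatorname{tr}a\rho)\sqrt\rho\,\big\|_2^2,\qquad a\in\mathcal V .$$
Writing $\operatorname{Tr}$ for the trace over $\mathcal V$, the generator of (6) on spectral functions is therefore
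$$\mathcal Lf=\mathcal L_0f+x\,Df[\mathbb 1/n-\rho],\qquad\mathcal L_0f=\tfrac12\operatorname{Tr}(D^2f\,\Sigma_\rho).$$
By (5), $\operatorname{Tr}\Sigma_\rho=\alpha-2p_3+p_2^2$, where $\alpha=\frac{1+p_2}2,\ 1,\ \frac{1-p_2}2$ for $\beta=1,2,4$. In particular
$$\tfrac12-3p_2\le\operatorname{Tr}\Sigma_\rho\le2 .\tag{15}$$

**Lemma 7.** Let $F$ be a trace polynomial. Then $f_\tau=e^{\tau\mathcal L}F$, $\partial_\tau f_\tau$ and $\partial_\tau^2f_\tau$ are regular, uniformly for bounded $\tau$.

*Proof.* Let $X_\tau$ be the image of $X$ under the linear version of (6), and put $Y=\operatorname{tr}X_\tau^2+(\operatorname{tr}X_\tau)^2$. By (5), $\operatorname{tr}X_\tau$ is a martingale with quadratic variation rate $\operatorname{tr}X_\tau^2$. The process $\operatorname{tr}X_\tau^2$ has quadratic variation rate $4\operatorname{tr}X_\tau^4$ and drift
$$\frac1n\sum_Q\operatorname{tr}(QX_\tau QX_\tau)+2x\Big(\frac{(\operatorname{tr}X_\tau)^2}n-\operatorname{tr}X_\tau^2\Big).$$
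So $Y$ has drift at most $CY$ and quadratic variation rate at most $CY^2$. This gives $\mathbb E_0Y_\tau^r\le C_rY_0^r$. The logarithm of the Dyson weight $Z_\tau$ has quadratic variation rate $p_2\le1$, so all moments of $Z_\tau^{\pm1}$ are bounded.

Now $f_\tau(\rho)=\mathbb E_0[Z_\tau F(\tilde\rho_\tau/Z_\tau)]$. The $r$-th derivative of the integrand along $X$ is at most $C_rZ_\tau^{1-r}Y_\tau^{r/2}$, so $f_\tau$ is regular. By (5), $\mathcal L$ maps trace polynomials to trace polynomials with coefficients bounded in $n$. The same argument therefore applies to $\mathcal LF$ and $\mathcal L^2F$. ∎

### 6.2 Perfect measurements

Let $\Pi_t$ be the transition semigroup of (2) for $\varepsilon=0$, and write $\Pi=\Pi_T$. Put
$$v=\Pi p_2-p_2=\mathbb E\|M_T-M_0\|_2^2\le C\Delta T .$$

**Proposition 8.** For regular $f$, pointwise in the initial state,
$$\Pi\big(\Pi f-f-h\mathcal L_0f\big)=o(1)(h+v)+O(n^2\eta),\tag{16}$$
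$$\Pi v=h\,\Pi\operatorname{Tr}\Sigma+o(1)(h+v)+O(n^2\eta).\tag{17}$$

*Proof.* Start at $M_0=\rho$, and set $\delta_1=M_T-M_0$ and $\delta_2=M_{2T}-M_T$. For $a\in\mathcal V$ with $\|a\|_2=1$, let $a'=a-\operatorname{tr}a\rho$ and $X=\sqrt\rho\,a'\sqrt\rho$. Then $X$ is traceless, and
$$\ell_t:=\frac{\operatorname{tr}\tilde X_t}{Z_t}=\operatorname{tr}a(M_t-M_0),\qquad R:=\frac{\operatorname{tr}\tilde X_T^2}{Z_T^2}=\big\|\sqrt{M_T}\,a'\sqrt{M_T}\big\|_2^2 .$$
Both are bounded by $4$. Consequently, for $t=T,2T$,
$$\Omega(t)=\mathbb E[Z_t\ell_t^2]=(1+o(1))\,\mathbb E\ell_t^2+O(\eta),$$
and likewise $\mathbb E_0\operatorname{tr}\tilde X_T^2=(1+o(1))\,\mathbb ER+O(\eta)$.

Proposition 5 first gives $h\,\mathbb ER=O(\mathbb E\ell_{2T}^2+\eta)$. Since $\ell_t$ is a martingale, it then gives
$$\mathbb E(\operatorname{tr}a\delta_2)^2=h\,\mathbb ER+o(1)\,\mathbb E\ell_{2T}^2+O(\eta).$$
The square roots of $R$ and $\Sigma_{M_T}(a)$ differ by at most $|\ell_T|$. Hence $h|R-\Sigma_{M_T}(a)|\le\sqrt h\,(hR+2\ell_T^2)$, and
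$$\mathbb E\big[(\operatorname{tr}a\delta_2)^2-h\Sigma_{M_T}(a)\big]=o(1)\,\mathbb E\big[(\operatorname{tr}a\delta_1)^2+(\operatorname{tr}a\delta_2)^2\big]+O(\eta).\tag{18}$$
Sum (18) over an orthonormal basis of $\mathcal V$. Since $\mathbb E\|\delta_2\|_2^2=\Pi v$, and using (15), we obtain (17).

The left side of (16) equals $\mathbb E[f(M_{2T})-f(M_T)-h\mathcal L_0f(M_T)]$. Expand $f$ around $M_T$, where the linear term has mean zero, and then replace $D^2f(M_T)$ by $D^2f(\rho)$. The total error is at most
$$C\,\mathbb E\big[\|\delta_1\|_2^3+\|\delta_2\|_2^3+h\|\delta_1\|_2\big].$$
By (4) and the Burkholder–Davis–Gundy inequality in Hilbert space, $\mathbb E\|\delta_i\|_2^3\le C\sqrt{\Delta T}\,\mathbb E\|\delta_i\|_2^2$. So the error is $o(1)(h+v+\Pi v)$.

The remaining term is half the sum of the left sides of (18) over an eigenbasis of $D^2f(\rho)$, weighted by its bounded eigenvalues. It is therefore $o(1)(v+\Pi v)+O(n^2\eta)$. With (17), this proves (16). ∎

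### 6.3 Imperfect measurements

Let $\Pi^x_t$ be the semigroup for $\varepsilon=x/t_*$, and write $\Pi^x=\Pi^x_T$. Duhamel's formula reads
$$\Pi^x_tg-\Pi_tg=\frac x{t_*}\int_0^t\Pi^x_r\big\{D(\Pi_{t-r}g)[\mathcal E\rho-\rho]\big\}\,dr .\tag{19}$$

Let $\|g\|_{(r)}$ bound $g$ and its derivatives up to order $r$, along traceless directions of unit *trace* norm. Differentiate $\Pi_tg=\mathbb E_0[Z_t\,g(\tilde\rho_t/Z_t)]$, and use $\|\tilde X_t\|_1\le\operatorname{tr}K_t|X|K_t^\dagger$ together with (3). This gives $\|\Pi_tg\|_{(r)}\le C\|g\|_{(r)}$ for $t\le T$ and $r\le2$. Hence
$$|\Pi^x_tg-\Pi_tg|\le Ch\|g\|_{(1)},\qquad t\le T.\tag{20}$$

For regular $f$, (4) shows that $\Pi_tf-f$ is uniformly $o(1)$ for $t\le T$. Its second derivatives are bounded. Taylor's formula along segments joining two states then shows that its first derivatives are $o(1)$:
$$\|\Pi_tf-f\|_{(1)}=o(1).\tag{21}$$

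By (21) and (1), for $g=f$ the expression in braces in (19) is $Df[\mathbb 1/n-\rho]+o(1)$. This leading term is itself regular, so $\Pi_r^x$ changes it by $o(1)$. We conclude that
$$\Pi^xf-\Pi f=xh\,Df[\mathbb 1/n-\rho]+o(h).\tag{22}$$

Take $f=f_\tau$ from Lemma 7. Then $\mathcal L_0f=\partial_\tau f-x\,Df[\mathbb 1/n-\rho]$ is regular. By (20) and (21), replacing the outer $\Pi$ by $\Pi^x$ in (16) and (17) costs $o(h)$. Together with (22), this gives
$$\Pi^x\big(\Pi^xf-f-h\mathcal Lf\big)=o(1)(h+v)+O(n^2\eta),\qquad \Pi^xv\le Ch+\tfrac12v+Cn^2\eta .\tag{23}$$

### 6.4 Proof of Theorem 2

Put $v_j=\mathbb E\,v(\rho_{jT})$. By Lemmas 4 and 6, $n^2\,\mathbb E\,\eta(\rho_{jT})=o(h)$ for $j\ge1$. Thus (23) gives
$$v_{j+1}\le Ch+\tfrac12v_j\qquad(j\ge1),\tag{24}$$
and so $\sum_{j\le\tau/h}v_j\le C$.

Let $F$ be a trace polynomial, and consider the sequence $\mathbb E f_{\tau-jh}(\rho_{jT})$ for $0\le j\le\tau/h$. By Lemma 7, its increment from $j$ to $j+1$ is
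$$\mathbb E\big(\Pi^xf-f-h\mathcal Lf\big)(\rho_{jT})+O(h^2),\qquad f=f_{\tau-(j+1)h}.$$
For $j\ge2$, (23) bounds this by $o(1)(h+v_{j-1})$. The first two increments and the last incomplete window contribute $o(1)$, by (20) and (21). Summing, we find
$$\mathbb E\,F(\rho_{\tau t_*})=f_\tau(\rho_0)+o(1),$$
uniformly in $\rho_0$.

Trace polynomials are dense in $C(\nabla)$ by the Stone–Weierstrass theorem. The one-time statement follows, and by compactness it is uniform over functions with bounded supremum and Lipschitz constant.

For several times it suffices to treat products of trace polynomials. By the Markov property, replace the last factor by the corresponding $f_\tau$, evaluated at the previous time. By Lemma 7 this is a uniformly Lipschitz function of the spectrum. It can therefore be approximated to any fixed accuracy from a finite list of trace polynomials independent of $N$. Induction on the number of times completes the proof. ∎

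## 7. Purity and Entropy

We now finish the proof of Theorem 1. Let $\varepsilon=0$, $\rho_0=\mathbb 1/n$ and $p(t)=\mathbb E\operatorname{tr}\rho_t^2$. This function is increasing, and $p((j+1)T)-p(jT)=v_j$.

### 7.1 Short times

By (12) and Lemma 3(b),
$$\mathbb E[Z_{2T}\operatorname{tr}\rho_{2T}^2]=\frac1n\langle1,\omega_{2T}\rangle\le C\Big(\frac1n+h\Big).$$
The quadratic variation of $\log Z$ is at most $C\Delta T$, so $\mathbb P(\log Z_{2T}<-\sqrt N)\le e^{-cN/(\Delta T)}$. Since $\sigma<\frac12\log2$, it follows that $v_1\le p(2T)\le e^{o(N)}/t_*$. Then (24) gives
$$p(t)\le e^{o(N)}(1+t)/t_*\qquad(t\ge0).$$
The entropy bound follows from $S(\rho)\ge-\log\operatorname{tr}\rho^2$ and Jensen's inequality.

Conversely, (15) and (17) give $v_j+v_{j+1}\ge h/5$ for $j\ge1$, as long as $p((j+1)T)\le1/12$. Hence $p(t)\ge ct/t_*$ for $N^2\le t\le t_*$. This proves Theorem 1. ∎

### 7.2 Long times

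In the Dyson model with $x=0$ we have $\partial_\tau\mathbb Ep_2=\mathbb E\operatorname{Tr}\Sigma$. Let $p_{\max}=1$ for $\beta=1,2$, and $p_{\max}=\frac12$ for $\beta=4$, where eigenvalues come in Kramers pairs. Using $p_3\le p_2^{3/2}$ in the first case and $p_3\le p_2/2$ in the second, one checks that $\operatorname{Tr}\Sigma\ge\frac14(p_{\max}-p_2)^2$. Theorem 2 therefore gives
$$p_{\max}-p(\tau t_*)\le4/\tau+o(1).$$
So purification is also completed on the scale $t_*$, up to the Kramers degeneracy.

## 8. Conclusions

For the monitored SYK model with fixed even $q\ge4$, the two-replica tunneling time is the purification time under Born's rule, at every fixed ratio $J/\Gamma$. It is exponentially long, and exponentially shorter than the dimension of the Hilbert space. Once time is measured in this unit, the $\binom Nq$ few-body observables act on the leading eigenvalues as a fully random observable would. The solution of [4] thus describes an interacting few-body system.

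The proof has two limitations. Theorem 2 controls the leading eigenvalues and $\operatorname{tr}\rho^k$ for $k>1$, but it gives convergence of the von Neumann entropy only for perfect measurements and initial states of bounded rank. The argument also relies on Lemma 1, which fails for few-body spin observables. With those, or with an extensive family of commuting measurements as in [10], Born's weights need a separate treatment.

## Appendix A. Proof of Lemma 1

By the triangle inequality we may take $X=\rho$ to be a state. Fix an even $s$, and put $m_A=\operatorname{tr}\rho Q_A$ for $|A|=s$. We first show that $m:=\sum_Am_A^2\le CN^{s/2}$. Define
$$F_I=\sum_{A\supset I}m_AQ_A,\qquad Y_i=\sum_{|I|=i}\operatorname{tr}\rho F_I^2,\qquad y_j=\sum_{|A\cap A'|=j}m_Am_{A'}\operatorname{tr}\rho Q_AQ_{A'} .$$
Then $Y_i=\sum_j\binom jiy_j$, and so $y_j=\sum_{i\ge j}(-1)^{i-j}\binom ijY_i$.

For odd $j$, anticommutation gives $y_j=0$, whence $Y_j\le C\max_{i>j}Y_i$. For even $j<s$, the identity $(s-j)F_I=\sum_{k\notin I}F_{I\cup\{k\}}$ and Cauchy–Schwarz give $Y_j\le CNY_{j+1}$. There are $s/2$ even steps, so
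$$m^2\le Y_0\le CN^{s/2}Y_s=CN^{s/2}m .$$

Finally, a given set of cardinality $s$ is the symmetric difference of at most $CN^{(rq-s)/2}$ tuples of $r$ sets of cardinality $q$, because every other index that appears must appear at least twice. Summing over $s\le rq$ proves the lemma. ∎

## Appendix B. Low-Lying Spectrum

We prove Lemma 2. The number $\binom Nq\mathsf k(y)$ is the coefficient of $z^q$ in $\exp[Ny\operatorname{artanh}z+\frac N2\log(1-z^2)]$. Expanding it gives, for $|y|\le1$,
$$\mathsf k(y)=y^q+O\big(N^{-1}(|y|+N^{-1/2})^{q-2}\big).\tag{25}$$
From (8), $L1=(1+\theta)(\mathsf k-\mu1_{\mathcal P})$. By (25) this is at least $-C\Delta$ pointwise. Averaging its square over the binomial law of $|A|$ gives $\|L1\|\le C\Delta\|1\|$. So $L$ has an eigenvalue within $C\Delta$ of zero.

*Counting.* Equations (9) and (25) imply
$$-H\ge\sum_aS_a^2(1-S_a^2)-C/N .$$
For $1\le R\le N/2$, let $\mathcal R_a$ project on $|S_a|>1-R/N$. Its rank is at most $R+2$. We have the scalar bound
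$$\big(y^2-1_{\{|y|>1-R/N\}}\big)^2\le\frac{2N}R\,y^2(1-y^2).$$
Using $\sum_aS_a^2=1+2/N$, every unit vector $\psi$ with $\langle\psi,H\psi\rangle\ge-\Lambda/N$, $\Lambda\ge0$, therefore satisfies
$$\Big\|\psi-\sum_a\mathcal R_a\psi\Big\|^2\le\frac{C(1+\Lambda)}R .\tag{26}$$
If $E_j\ge-\Lambda/N$, take $R=2C(1+\Lambda)$. Then $\sum_a\mathcal R_a$ is injective on the span of the first $j$ eigenvectors of $L$, so
$$j\le C'(1+\Lambda).\tag{27}$$
This bound is trivial if $R>N/2$.

*The gap.* Let $\psi$ be a unit eigenvector of $L$ with eigenvalue $E\ge-1/N$, extended by zero at the identity. Since $\|b\|=O(\Delta)$, we have $\|(H-E)\psi\|=O(N^{-2})$.

Let $\theta_a$ be the coefficient of $\mathsf k(S_a)$ in (9). For fixed $k$, let $\varphi$ be a unit eigenvector of $S_a$ with eigenvalue $\pm(1-2k/N)$. The ladder operators give $\|S_{a'}^r\varphi\|=O(N^{-r/2})$ for $a'\ne a$. By (25) and the definition of $\mathsf k$,
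$$H\varphi=\big[\theta_a(1-2qk/N)-1\big]\varphi+O(N^{-2}).$$
Hence $\langle\varphi,\psi\rangle\to0$ unless $k=0$ and $\theta_a=1$. Letting $N\to\infty$ and then $R\to\infty$ in (26), we see that $\psi$ is within $o(1)$ of the span of these exceptional vectors.

As functions of $A$, they are $1_{\{A=\emptyset\}}$, $1_{\{A^c=\emptyset\}}$ and $(\pm1)^{|A|}$, together with $(\pm i)^{|A|}$ when $d=4$. Their orthogonal projections on functions on $\mathcal B$ are multiples of $e$ or of $1$. Since $\psi\perp e$, it is within $o(1)$ of a multiple of $1$.

Two orthonormal vectors cannot both have this property. So $E_2<-1/N$, $|E_1|\le C\Delta$, and $\langle u,1\rangle\sim|\mathcal B|^{1/2}$. With (27), this gives $E_1-E_j\ge cj/N$ for $j\ge2$. ∎

## Appendix C. The Tunneling Exponent

We prove Lemma 4. The vector $\psi(s)=\sqrt{\pi(s)}\le1$ solves $\tilde L\psi=E_1\psi$, where $\tilde L=\nu^{1/2}L\nu^{-1/2}$. The off-diagonal entries of $\tilde L$ are $\sqrt{L(s,s')L(s',s)}$.

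Put $y=1-2s/N$. On compact subsets of $0<y<1$, an overlap $j$ between $P$ and $A$ changes the size by $q-2j$, and contributes
$$2^{-q}\binom qj\big(1+(-1)^j\theta\big)(1-y^2)^{q/2}+o(1)$$
to $\tilde L$. Hence for $\Phi(s)=e^{N\varphi(s/N)}$ with $\varphi$ smooth,
$$\frac{(\tilde L-E_1)\Phi}{\Phi}=y^q-1+(1-y^2)^{q/2}\big(\cosh^q\varphi'+\theta\sinh^q\varphi'\big)+o(1).$$
The limit is even and strictly convex in $\varphi'$, negative at zero, and vanishes at $\varphi'=\pm\phi(y)$.

Set $I(z)=\int_z^{1/2}\phi(1-2z')\,dz'$, so that $I(0)=\sigma$. Fix a small $\delta>0$ and consider the interval $\delta N\le s\le(\frac12-\delta)N$, with a boundary layer of width $q$ outside each end. For large $N$, the function $e^{-aNI(s/N)}$ is a strict supersolution there if $|a|<1$ and a subsolution if $a>1$. The case $a=0$ shows that the maximum principle holds.

*Upper bound.* Let $m$ be the maximum of $\psi$ on the left layer. Comparison gives
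$$\psi(s)\le e^{-(1-\delta)N[I(s/N)-I(1/2-\delta)]}+m\,e^{-\frac12N[I(\delta)-I(s/N)]}.$$
Apply the Poincaré inequality of the chain, whose gap is at least $c/N$, to the indicator of $\{s\le2\delta N\}$. By Lemma 3(a) the complement has mass $1-o(1)$. Since jump rates are bounded,
$$\max\{m^2,\pi(q)\}\le\pi(\{s\le2\delta N\})\le CN\max_{|s-2\delta N|\le q}\psi(s)^2 .$$
The term containing $m$ on the right has an exponentially small coefficient and can be absorbed. Therefore
$$u(q)\le\psi(q)\le C\sqrt N\,e^{-(1-\delta)N[I(2\delta)-I(1/2-\delta)]}.$$

*Lower bound.* Subtract from $e^{-(1+\delta)NI(s/N)}$ its maximum on the left layer. The result is a subsolution that is nonpositive on the left layer and at most $1$ on the right layer. On the right layer, Lemma 3(a) gives $\psi\ge e^{-C\delta^2N}$ for large $N$. At the multiple $s_0$ of $q$ nearest to $2\delta N$, comparison gives
$$\psi(s_0)\ge e^{-C\delta^2N-(1+\delta)NI(2\delta)-o(N)}.$$
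For $s\le N/4$ we have $L(s,s+q)\ge c$, so the bound on jump rates gives $u(s)\ge c\,u(s+q)$. Also $\nu_{s_0}\le e^{C\delta\log(1/\delta)N}$. Hence $u(q)\ge e^{-C\delta\log(1/\delta)N}\psi(s_0)$.

Letting $N\to\infty$ and then $\delta\to0$ in both bounds gives $N^{-1}\log u(q)\to-\sigma$. ∎
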